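\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\widetilde O}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}

\title{Linear Bandits in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much computation a stochastic linear bandit needs when its arms change from round to round. Standard algorithms spend order $d^2$ operations on each update in dimension $d$. Low-rank sketches are faster, but on heavy-tailed spectra they lose either their speed or their regret guarantee. We show that the whole bandit problem can be solved in the best known time for one offline least-squares problem. For arbitrary arm sets fixed in advance and revealed online, our algorithm has minimax regret $\tO(\sqrt{dT})$ and total running time $\tO(\nnz+d^{\omega})$. Here $\nnz$ is the input size and $\omega\le 2.372$ is an exponent for matrix multiplication. Every round takes time nearly linear in its input plus $\tO(d^{\omega-1})$, with no assumption on the spectrum. For adaptively chosen arm sets we obtain the $\tO(d\sqrt T)$ regret of OFUL at the same cost per round. Lowering the exponent $\omega$ in our main bound would give a faster algorithm for a gap version of matrix rank. The main tool is a data structure that keeps nested random sketches of the inverse covariance matrix.
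\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly chooses one of $K$ feature vectors in $\mathbb R^d$ and observes a noisy linear reward. The statistical side is well understood. The optimal regret over $T$ rounds is $\widetilde\Theta(\sqrt{dT})$ when the arm sets are fixed in advance \citep{Auer,Chu,LWZ}, and OFUL has regret $\tO(d\sqrt T)$ when they are chosen adaptively \citep{OFUL}. These algorithms maintain the inverse of a $d\times d$ covariance matrix, at a cost of order $d^2$ per update.

A line of work lowers this cost by replacing the covariance matrix with a low-rank sketch \citep{SOFUL,CBSCFD,DBS}. Its guarantees depend on the spectral tail of the data. \citet{CBL} avoid this dependence by splitting a fixed arm set into low-rank clusters. Their regret bound can grow polynomially with the number of arms, and they leave changing arm sets open. The question behind these papers is whether an update can be polynomially cheaper than $d^2$, on all data, at no cost in regret.

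There is reason to doubt it. Under the Online Matrix-Vector conjecture, maintaining a least-squares solution to high accuracy takes time $d^{2-o(1)}$ per new row \citep{JPW}. Updating rarely does not remove the problem, because a learner must respond to each of $d$ new directions, and $d$ ordinary updates already cost $d^3$.

We nevertheless answer the question positively. Our method, Nested Inverse Sketching (NIS), rests on one observation. To handle the next $b$ units of information, it suffices to know about $b$ random directions of the \emph{inverse} covariance matrix. Such a sketch soon expires, but it can be renewed from one twice as large, which expires half as often. Every renewal is a batch computation, so fast matrix multiplication applies to it. We prove the following results.

\begin{itemize}
\item \textbf{Minimax Regret at the Cost of One Regression.} Theorem~\ref{thm:main} gives regret $\tO(\sqrt{dT})$ in total time $\tO(\nnz+d^\omega)$. Up to logarithms, this is the best known time for a single offline least-squares problem of the same size. Each arm is scored in time nearly linear in its number of nonzeros, and each update takes $\tO(d^{\omega-1})$ time in the worst case. If the arms span a subspace of unknown dimension $r$, the regret is $\tO(\sqrt{rT})$ and an update takes $\tO(dr^{\omega-2})$ time. This is below the $O(dr)$ cost of low-rank sketches on the data they were designed for.
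\item \textbf{Adaptive Arm Sets.} Theorem~\ref{thm:adaptive} gives the regret bound of OFUL with worst-case update time $\tO(d^{\omega-1})$.
\item \textbf{A Matching Barrier.} Theorem~\ref{thm:lower} shows that a bandit algorithm with small regret can tell low-rank matrices from polynomially conditioned ones. Improving the exponent $\omega$ for bandits would improve it for that offline problem.
\end{itemize}

\section{Related Work}
\textbf{Linear Bandits.} The staged elimination scheme that we use is due to \citet{Auer} and \citet{Chu}. Scaling observations to cap their leverage within a stage appears in \citet{SAVE}. Lower bounds of order $\sqrt{dT}$ and their logarithmic refinements are in \citet{Chu} and \citet{LWZ}. \citet{Jin} shows that the rate $\tO(\sqrt{dT})$ is impossible for adaptive arm sets of size $d$, so the two settings must be treated separately. For i.i.d.\ arm sets, \citet{YuOh} obtain minimax regret with very few parameter updates, in time $\tO(Kd^2T)$. Gradient methods have cheap updates \citep{Korda,SquareCB}. For general arm sets, \citet{SquareCB} obtain regret of order $\sqrt K\,T^{3/4}$ in this way.

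\textbf{Sketching and Dynamic Least Squares.} Offline least squares takes time $\tO(\nnz+d^\omega)$ \citep{CW,NN}. Online row sampling keeps only $\tO(d)$ rows of a stream \citep{CMP,Book}, but a rank-one inverse update for each kept row costs order $d^3$ in total. \citet{JPW} maintain a near-optimal solution vector under adaptive row insertions in time $\tO(\nnz+d^5)$. Our data structure returns predictions and confidence widths, which is a different guarantee. The closest algorithmic precedent is the look-ahead matrix inverse of \citet{BNS}. It supports column updates and row queries in time $O(d^{\omega-1})$ when their positions are known in advance. A covariance matrix instead receives dense rank-one updates that are not known in advance.

\textbf{Borrowed Techniques.} Representing a posterior covariance by a thin random factor is the idea of the ensemble Kalman filter \citep{Evensen}. We also use randomized preconditioning \citep{RT} and background rebuilding \citep{OvL}. Lemma~\ref{lem:uniform} is a uniform version of a sketching bound that is known for a single fixed matrix \citep{CNW}. Its proof combines a determinantal sampling identity \citep{DKM} with Maurey's sampling argument, in the manner of \citet{Oliveira}.

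\section{Problem Setting}
\subsection{Notation and Definition}
Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. We write $u=e^{\pm\alpha}v$ for $e^{-\alpha}v\le u\le e^{\alpha}v$. We fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The value $2.372$ is admissible \citep{Alman}, and by the recent bound of \citet{OAI} so is every value above $9/4$.

\subsection{Stochastic Linear Bandits}
Let $d,T\ge2$. In round $t$ the learner sees a list $\cA_t$ of at most $K$ vectors in $\mathbb R^d$, plays $x_t\in\cA_t$, and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. Its regret is
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\cA_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).
\]

\begin{assumption}\label{as:bounded}
$\|\theta^*\|\le S$, and every arm satisfies $\|x\|\le L$ and $|\langle x,\theta^*\rangle|\le1$.
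\end{assumption}

\begin{assumption}\label{as:oblivious}
The lists $\cA_1,\dots,\cA_T$ are arbitrary but fixed in advance. Given the past, $\eta_t$ has a centered $R$-sub-Gaussian law that depends only on $t$ and $x_t$.
\end{assumption}

Section~\ref{sec:adaptive} replaces Assumption~\ref{as:oblivious} with the adaptive model. The learner knows $K$, $T$ and the positive numbers $R,S,L$. Put
\[
\lambda=\frac{R^2}{S^2},\qquad \kappa=2+\frac{TL^2}{\lambda},\qquad
\Gamma=1+\max_{x_t\in\cA_t}\ln\det\Big(I+\frac1\lambda\sum_{t=1}^Tx_tx_t^\top\Big).
\]
If the arms span a subspace of dimension $r\le d$, then $\Gamma\le1+r\ln\kappa$. The learner knows neither $r$ nor $\Gamma$. The notation $\tO$ hides powers of $\ln(dKT\kappa/\delta)$, where $\delta$ is the failure probability. In particular, $SL/R$ may be any polynomial in $d$ and $T$.

\subsection{Computation Efficiency}
Arithmetic operations, comparisons, square roots, and uniform or Gaussian random draws have unit cost. An arm is given as a list of between $1$ and $\sigma\le d$ entries that includes all its nonzeros. We write $\nnz(x)$ for the length of this list, and $\nnz\le TK\sigma$ for the total over all arms and rounds. Our time bounds include preprocessing and arm selection.

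\subsection{Sketching and a Variational Formula}
A matrix $\Pi$ is an \emph{$\varepsilon$-embedding} of a subspace if $\big|\|\Pi v\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ for every $v$ in it.

\begin{fact}[\citealp{Woodruff,NN,Cohen}]\label{fact:embed}
Let $0<\varepsilon,\delta\le1/2$. Each of the following random matrices is an $\varepsilon$-embedding of any fixed subspace of dimension at most $q$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] A matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries, where $m$ is at least an absolute constant times $(q+\ln(1/\delta))/\varepsilon^2$.
\item[(ii)] A sparse embedding with $O(q\ln(q/\delta)/\varepsilon^2)$ rows and $O(\ln(q/\delta)/\varepsilon)$ nonzeros per column.
\end{enumerate}
\end{fact}

For a matrix $W$ with $d$ rows, a data matrix $X$ with $d$ columns, and $v\in\mathbb R^d$, define
\[
\Phi_W(v;X,a)=\|a\|^2+\|W^\top(v-X^\top a)\|^2 .
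\]
This is the mean squared error of $a^\top y$ as an estimate of $\langle v,\theta\rangle$, when $\theta$ is centered with covariance $WW^\top$ and $y$ is $X\theta$ plus unit noise. Let $Z=XW$, $B=I+Z^\top Z$ and $a^*=ZB^{-1}W^\top v$. Completing the square gives
\begin{equation}\label{eq:var}
\Phi_W(v;X,a)=v^\top WB^{-1}W^\top v+(a-a^*)^\top(I+ZZ^\top)(a-a^*).
\end{equation}
If $WW^\top=V^{-1}$, the minimum over $a$ is $v^\top(V+X^\top X)^{-1}v$, the usual squared confidence width. Our sketches will preserve $\Phi$ for all $a$ at once.

\section{Algorithm}
We first recall what limits the earlier methods, and then describe NIS and the bandit algorithm built on it.

\subsection{Limitations of Existing Approaches}
\textbf{OFUL and SupLinUCB \citep{OFUL,Chu}.} Each update changes all $d^2$ entries of an inverse.

\textbf{SOFUL, CBSCFD and DBSLinUCB \citep{SOFUL,CBSCFD,DBS}.} The first two keep $l$ directions of the covariance matrix and update in time $O(dl)$. What they discard is lost for good, and their regret can be linear. DBSLinUCB enlarges its sketch as needed, so its update time can return to order $d^2$.

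\textbf{CBL \citep{CBL}.} Updates take time $O(l^2)$, but clusters do not share observations. With $K$ fixed arms the worst-case regret bound is $\tO(\sqrt{lKT})$.

\subsection{Nested Inverse Sketching}
\textbf{Interface.} The structure has an integer parameter $n\ge1$ and accepts at most $T$ insertions. A query $x$ returns a prediction $\mu(x)$ and a width $w(x)$. An insertion $(x,y)$ stores the scaled pair
\begin{equation}\label{eq:scale}
(\bar x,\bar y)=(cx,cy),\qquad c=1/\max\{1,\sqrt{2n}\,w(x)\}.
\end{equation}
Let $(\bar x_i,\bar y_i)$ be the $i$th stored pair and $V_i=\lambda I+\sum_{u\le i}\bar x_u\bar x_u^\top$. Let $X_{(u,i]}$ be the matrix with rows $\bar x_{u+1}^\top,\dots,\bar x_i^\top$. The scaling will ensure that $n$ insertions raise $\ln\det V_i$ by at most one.

All queried and inserted vectors come from a fixed \emph{pool} $\cP$ of at most $KT$ vectors of norm at most $L$. The structure is not told the pool. For a large absolute constant $C_0$ and failure probability $\delta$, put
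\[
\varepsilon=\frac1{10(1+\lceil\log_2T\rceil)},\qquad
p_j=2^jn,\qquad
m_j=2^j\Big\lceil \frac{C_0}{\varepsilon^{2}}\ln\frac{2KT}{\delta}\Big\rceil,\qquad
\nu=\Big\lceil\log_4\frac{2\kappa}{\varepsilon}\Big\rceil .
\]

\textbf{Snapshots.} A snapshot is a pair $(\theta,F)$ that summarizes the first $\tau$ rows. We call $\tau$ its time. The vector $\theta$ is an estimate, and $FF^\top$ stands in for $V_\tau^{-1}$. For $j,k\ge0$, snapshot $(j,k)$ has level $j$ and time $kp_j$. Every snapshot $(j,0)$ is the \emph{root} $(0,\lambda^{-1/2}I)$, which is stored implicitly.

For $k\ge1$, the \emph{parent} of $(j,k)$ is $(j+1,k')$, where $k'=\max\{0,\lfloor k/2\rfloor-1\}$. We compute $(j,k)$ by applying Algorithm~\ref{alg:renew} to its parent and to the rows stored between their two times. There are $(k-2k')p_j\le3p_j$ such rows.

\begin{algorithm}[ht]
\caption{Renew: computing a snapshot of level $j$}\label{alg:renew}
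\textbf{Input:} parent $(\theta,F)$, stored rows $X$ and their labels $\bar y$
\begin{algorithmic}[1]
\STATE Draw $G$ with $m_j$ columns and independent $\mathcal N(0,1/m_j)$ entries. Set $W=FG$.
\STATE Write $Z=XW$ and $B=I+Z^\top Z$. These two matrices are never formed.
\STATE Draw a sparse $\varepsilon$-embedding $\Pi$ for dimension $m_j$ and failure probability $\delta/(4T)$.
\STATE Compute $\Pi Z=(\Pi X)W$ and the Cholesky factorization $\widetilde B=I+(\Pi Z)^\top(\Pi Z)=CC^\top$.
\STATE Set $g=0$. Repeat $\nu$ times: $g\gets g+\widetilde B^{-1}\big(Z^\top(\bar y-X\theta)-Bg\big)$.
\RETURN $(\theta+Wg,\;WC^{-\top})$
\end{algorithmic}
\end{algorithm}

\textbf{Schedule.} The computation of $(j,k)$ is a \emph{job}. It starts after insertion $kp_j$, and its work is spread evenly over the next $p_j$ insertions. A parent other than the root is ready in time, because $(k'+1)p_{j+1}\le kp_j$. After $i$ insertions, queries use the finished snapshot $(\theta,F)$ with index $(0,\max\{0,\lfloor i/n\rfloor-1\})$ and return
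\[
\mu(x)=\langle x,\theta\rangle,\qquad w(x)=\|F^\top x\|.
\]

\textbf{Confidence Intervals.} Except at the root, this $F$ has only $\tO(1)$ columns, so $FF^\top$ is far from $V_i^{-1}$ as a matrix. On the pool, however, it gives the right widths, and $\mu$ has the bias and variance guarantee of ridge regression.

\begin{lemma}\label{lem:ds}
Let each inserted vector be chosen from $\cP$, possibly with knowledge of all random matrices drawn so far. With probability at least $1-\delta$, the following hold after every number $i\le T$ of insertions and for every $x\in\cP$.
\begin{enumerate}
\item[(a)] $\frac12\|x\|_{V_i^{-1}}^2\le w(x)^2\le15\|x\|_{V_i^{-1}}^2$.
\item[(b)] $\mu(x)=\sum_{u\le i}a_u\bar y_u$, where $\|a\|^2+\lambda^{-1}\|x-X_{(0,i]}^\top a\|^2\le2w(x)^2$.
\item[(c)] $\sum_{u\le i}\min\{w_u^2,\frac1{2n}\}\le30\ln\det(V_i/\lambda)$, where $w_u$ is the width used in \eqref{eq:scale} at insertion $u$.
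\end{enumerate}
On every outcome, the widths, the scalings and the coefficients $a$ are functions of the queried vector, the inserted vectors and the random matrices. They do not involve the labels.
\end{lemma}

\begin{lemma}\label{lem:time}
A query $x$ takes time $\tO(\nnz(x))$. Suppose that at most $bn$ insertions are made, where $b\ge1$ need not be known. Then each takes time $\tO(\sigma+(d+b)b^{\omega-2}/n)$, and together they take time $\tO(\sum_u\nnz(\bar x_u)+(d+b)b^{\omega-1})$.
\end{lemma}

\textbf{Arm Selection.} Algorithm~\ref{alg:elim} runs staged elimination with one independent structure per stage. The default first stage is $s_0=0$. A larger $s_0$ makes the most expensive rounds cheaper.

\begin{algorithm}[ht]
\caption{NIS-Elim}\label{alg:elim}
\textbf{Input:} $\delta$, integer $s_0\ge0$\\
\textbf{Initialization:} $s_1=s_0+\lceil\log_4T\rceil$ and $\beta=4R\sqrt{\ln(4KT^2/\delta)}$. For $s_0\le s\le s_1$, let $\cD_s$ be a structure with $n=4^s$ and failure probability $\delta/(2T)$, with outputs $\mu_s,w_s$.
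\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $\cA\gets\cA_t$
\FOR{$s=s_0,\dots,s_1$}
\IF{some $x\in\cA$ has $w_s(x)>2^{-s}$}
\STATE Play the first such $x$, insert $(x,y_t)$ into $\cD_s$, and end the round.
\ENDIF
\STATE $\cA\gets\{x\in\cA:\mu_s(x)\ge\max_{x'\in\cA}\mu_s(x')-2\beta2^{-s}\}$
\ENDFOR
\STATE Play any arm of $\cA$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:oblivious}, with probability at least $1-\delta$, Algorithm~\ref{alg:elim} satisfies
\[
\mathrm{Regret}(T)=O\Big(R\sqrt{\Gamma T\ln(KT/\delta)}+4^{s_0}\Gamma\Big),
\]
its total time is $\tO(\nnz+d\,\Gamma^{\omega-1})$, and every round takes time $\tO(K\sigma+4^{-s_0}d\,\Gamma^{\omega-2})$.

In particular, for $s_0=0$ the regret is $\tO(R\sqrt{dT}+d)$, the total time is $\tO(\nnz+d^\omega)$, and every round takes time $\tO(K\sigma+d^{\omega-1})$.
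\end{theorem}

Regret never exceeds $2T$, so for $R=1$ the last bound is $\tO(\sqrt{dT})$ at every horizon. Choosing $4^{s_0}$ of order $d^{\omega-2}$ instead makes every round take time $\tO(K\sigma+d)$, with regret $\tO(R\sqrt{dT}+d^{\omega-1})$.

We derive the theorem from Lemmas~\ref{lem:ds} and~\ref{lem:time}, which are proved in the next two subsections.

\begin{proof}
Take $\cP=\bigcup_t\cA_t$. There are at most $T$ stages, so Lemma~\ref{lem:ds} holds for all of them with probability at least $1-\delta/2$.

\emph{Confidence.} Draw an independent noise variable of the correct law for every stage, round and arm. When a round ends at stage $s$, use the variable of that stage. This leaves the law of the process unchanged.

Fix $s$, and condition on all random matrices and all noise variables of the earlier stages. By induction on $t$, this determines the earlier structures, the rounds that reach stage $s$, and the arms that survive to it. Widths do not involve labels, so it also determines the vectors inserted into $\cD_s$, their scalings, and the coefficients $a$ of every query to $\cD_s$. The scaled noises $\bar\eta_u=\bar y_u-\langle\bar x_u,\theta^*\rangle$ in $\cD_s$ remain independent and $R$-sub-Gaussian. A union bound over at most $KT^2$ queries shows that, with probability at least $1-\delta/2$, all queries at all stages satisfy
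\[
|a^\top\bar\eta|\le R\|a\|\sqrt{2\ln(4KT^2/\delta)}.
\]
Now $\mu_s(x)-\langle x,\theta^*\rangle=a^\top\bar\eta-\langle x-X_{(0,i]}^\top a,\theta^*\rangle$. Lemma~\ref{lem:ds}(b) and $S\sqrt\lambda=R$ give
\begin{equation}\label{eq:conf}
|\mu_s(x)-\langle x,\theta^*\rangle|\le\Big(2\sqrt{\ln(4KT^2/\delta)}+\sqrt2\Big)R\,w_s(x)\le\beta w_s(x).
\end{equation}

\emph{Stage sizes.} Let $T_s$ be the number of insertions into $\cD_s$. Each has squared width above $1/n$, where $n=4^s$. The stored rows are arms of distinct rounds scaled by at most one, so $\ln\det(V_{T_s}/\lambda)\le\Gamma$. Lemma~\ref{lem:ds}(c) gives
\begin{equation}\label{eq:count}
T_s\le60\,\Gamma\,4^s .
\end{equation}

\emph{Regret.} When stage $s$ eliminates arms, all its predictions have error at most $\beta2^{-s}$. So an optimal arm survives, and every survivor has gap at most $4\beta2^{-s}$. A round that ends at stage $s>s_0$ therefore costs at most $8\beta2^{-s}$. A round that ends at stage $s_0$ costs at most $2$, and one that passes all stages costs at most $4\beta/\sqrt T$. Hence
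\[
\mathrm{Regret}(T)\le120\cdot4^{s_0}\Gamma+8\beta\sum_s\min\{T2^{-s},\,60\,\Gamma2^s\}+4\beta\sqrt T .
\]
The sum splits into two geometric series and is at most $4\sqrt{60\,\Gamma T}$.

\emph{Time.} A round makes $O(\log T)$ queries per arm and at most one insertion. By \eqref{eq:count}, Lemma~\ref{lem:time} applies to each stage with $b=60\,\Gamma=\tO(d)$ and $n\ge4^{s_0}$.
\end{proof}

With one arm per round, the same algorithm performs online regression. It also computes the leverage overestimates that online row sampling \citep{CMP} needs.

\begin{corollary}
Under the same assumptions with $K=1$, in total time $\tO(\nnz+d^\omega)$ one can output numbers $\hat y_t$ and $\hat\ell_t$ before seeing $y_t$ so that, with probability at least $1-\delta$,
\[
\sum_t(\hat y_t-\langle x_t,\theta^*\rangle)^2=\tO((1+R^2)d),\qquad
\hat\ell_t\ge x_t^\top\Big(\lambda I+\sum_{u\le t}x_ux_u^\top\Big)^{-1}x_t,\qquad
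\sum_t\hat\ell_t=\tO(d).
\]
\end{corollary}

\begin{proof}
Take $s_0=0$. Let round $t$ end at stage $s$, with $s=s_1+1$ if it passes all stages. Put $\hat\ell_t=8\cdot4^{-s}$. Put $\hat y_t=\mu_{s-1}(x_t)$ if $s\ge1$, and $\hat y_t=0$ otherwise.

For $s=0$, both the leverage and the error are at most one. For $s\ge1$ we have $w_{s-1}(x_t)\le2^{1-s}$, so the error is at most $\beta2^{1-s}$ by \eqref{eq:conf}. The covariance matrix of $\cD_{s-1}$ is dominated by the full one, so Lemma~\ref{lem:ds}(a) gives the leverage bound. Both sums follow from \eqref{eq:count} and $4^{s_1}\ge T$.
\end{proof}

\subsection{Accuracy of the Nested Sketches}\label{sec:accuracy}
A sketch must stay accurate on rows that arrive after it is drawn. Those rows are selected using the sketch, and they may far outnumber its columns. A union bound over all selections would therefore be too costly. The next lemma shows that small subsets of the pool control every selection of small log-determinant.

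\begin{lemma}\label{lem:uniform}
Let $D\ge1$ be an integer, and let $z,z_1,\dots,z_N$ be vectors. Suppose that the Gram matrix $\Lambda$ of $z_1,\dots,z_N$ satisfies $\ln\det(I+\Lambda)\le D$. Suppose also that $G^\top$ is an $\varepsilon$-embedding of every subspace spanned by at most $7D$ of the vectors $z,z_1,\dots,z_N$. Then for every $a\in\mathbb R^N$, the vector $v=z-\sum_ia_iz_i$ satisfies
\[
\big|\|G^\top v\|^2-\|v\|^2\big|\le\varepsilon\big(\|v\|^2+\|a\|^2\big).
\]
\end{lemma}

\begin{proof}
We have $\det(I+t\Lambda)=\sum_Jt^{|J|}\det\Lambda_J$, where $J$ ranges over subsets of $\{1,\dots,N\}$ and $\Lambda_J$ is the principal submatrix. Draw $J$ with probability $\det\Lambda_J/\det(I+\Lambda)$. Differentiating at $t=1$ gives
\[
\E|J|=\operatorname{tr}\big(\Lambda(I+\Lambda)^{-1}\big)\le\ln\det(I+\Lambda)\le D.
\]
Let $z_i^\perp$ be the component of $z_i$ orthogonal to $\operatorname{span}\{z_u:u\in J\}$, and let $f=\sum_i\|z_i^\perp\|^2$. For $i\notin J$ we have $\|z_i^\perp\|^2\det\Lambda_J=\det\Lambda_{J\cup\{i\}}$. Summing over $J$ and $i\notin J$ counts each set $J'$ exactly $|J'|$ times, so $\E f=\E|J|$. We may therefore fix $J$ with $|J|+f\le2D$.

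Write $v=v_0-\sum_ia_iz_i^\perp$, where $v_0$ lies in the span of $z$ and $\{z_u:u\in J\}$. If $f=0$, the embedding property applies to $v$ directly. Otherwise let $Y$ equal $fa_iz_i^\perp/\|z_i^\perp\|^2$ with probability $\|z_i^\perp\|^2/f$. Then $\E Y=\sum_ia_iz_i^\perp$ and $\E\|Y\|^2\le2D\|a\|^2$. Let $v'$ be $v_0$ minus the average of $2D$ independent copies of $Y$, so that
\[
\E v'=v,\qquad\E\|v'\|^2\le\|v\|^2+\|a\|^2 .
\]
Let $v''$ be an independent copy of $v'$. Both lie in a subspace spanned by at most $1+2D+4D\le7D$ of the given vectors. On that subspace the symmetric bilinear form $GG^\top-I$ has norm at most $\varepsilon$. Thus
\[
|v^\top(GG^\top-I)v|=\big|\E\,v'^\top(GG^\top-I)v''\big|\le\varepsilon(\E\|v'\|)^2\le\varepsilon(\|v\|^2+\|a\|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
\emph{Step 1: the good event.} Put $D_j=12\cdot2^j$. Call a job of level $j$ with parent factor $F$ \emph{good} if both of the following hold.
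\begin{enumerate}
\item[(G1)] $G^\top$ is an $\varepsilon$-embedding of the span of any $7D_j$ or fewer vectors from $\{F^\top x:x\in\cP\}$.
\item[(G2)] $(1-\varepsilon)B\preceq\widetilde B\preceq(1+\varepsilon)B$.
\end{enumerate}
The factor $F$ is fixed before $G$ is drawn. By Fact~\ref{fact:embed}(i) and a union bound over $(KT)^{7D_j}$ tuples, (G1) fails with probability at most $\delta/(4T)$ when $C_0$ is large. The matrix $Z$ is fixed before $\Pi$ is drawn, so (G2) also fails with probability at most $\delta/(4T)$. There are at most $\sum_jT/2^j\le2T$ jobs. Hence all jobs are good with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

Let $\ell_u=\|\bar x_u\|^2_{V_{u-1}^{-1}}$. We use induction on $i$, with the hypothesis
\begin{equation}\label{eq:lev}
\ell_u\le1/n\qquad\text{for all }u\le i .
\end{equation}
Fix a query $x\in\cP$ made after $i$ insertions. Let $(\theta_0,F_0)$ be the snapshot that answers it. Let $(\theta_1,F_1),\dots,(\theta_h,F_h)$ be its successive ancestors, ending at the root. Their times are $\tau=\tau_0>\dots>\tau_h=0$. Since $\tau_j-\tau_{j+1}\le3p_j$, we have
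\[
\tau-\tau_{j+1}<6p_j,\qquad i-\tau<2n,\qquad h\varepsilon\le1/10 .
\]
We attach the subscript $j$ to the matrices of the job that produced $(\theta_j,F_j)$. Thus $X_j=X_{(\tau_{j+1},\tau_j]}$, $W_j=F_{j+1}G_j$ and $F_jF_j^\top=W_j\widetilde B_j^{-1}W_j^\top$. By (G2),
\begin{equation}\label{eq:factor}
(1-\varepsilon)F_jF_j^\top\preceq W_jB_j^{-1}W_j^\top\preceq(1+\varepsilon)F_jF_j^\top .
\end{equation}

\emph{Step 2: widths.} Let $\cP'=\{x,\bar x_1,\dots,\bar x_\tau\}$. Its elements are multiples of pool vectors. For $\tau_j\le u\le\tau$, define
\[
Q_j(v,u)=\min_a\Phi_{F_j}(v;X_{(\tau_j,u]},a).
\]
We prove by downward induction on $j$ that
\begin{equation}\label{eq:chain}
Q_j(v,u)=e^{\pm3\varepsilon(h-j)}\,\|v\|^2_{V_u^{-1}}\qquad(v\in\cP',\ \tau_j\le u\le\tau).
\end{equation}
For $j=h$ this is \eqref{eq:var}. Suppose it holds for $j+1$, and let $\Lambda$ be the Gram matrix of the vectors $F_{j+1}^\top\bar x_u$ with $\tau_{j+1}<u\le\tau$. The matrix determinant lemma and \eqref{eq:var} give
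\[
\ln\det(I+\Lambda)=\sum_{u=\tau_{j+1}+1}^{\tau}\ln\big(1+Q_{j+1}(\bar x_u,u-1)\big)\le\sum_{u=\tau_{j+1}+1}^{\tau}2\ell_u\le\frac{12p_j}{n}=D_j .
\]
So Lemma~\ref{lem:uniform} applies to these vectors and $z=F_{j+1}^\top v$, by (G1). For all $v\in\cP'$, all $\tau_j\le u\le\tau$ and all $a$, it yields
\begin{equation}\label{eq:sketch}
(1-\varepsilon)\Phi_{F_{j+1}}(v;X_{(\tau_{j+1},u]},a)\le\Phi_{W_j}(v;X_{(\tau_{j+1},u]},a)\le(1+\varepsilon)\Phi_{F_{j+1}}(v;X_{(\tau_{j+1},u]},a).
\end{equation}
Split $a=(a',a'')$, where $a'$ belongs to the rows of $X_j$ and $a''$ to the later rows. By \eqref{eq:var}, the minimum of the middle term over $a'$ is
\[
\|a''\|^2+\big\|v-X_{(\tau_j,u]}^\top a''\big\|^2_{W_jB_j^{-1}W_j^\top}.
\]
By \eqref{eq:factor}, this lies between $1-\varepsilon$ and $1+\varepsilon$ times $\Phi_{F_j}(v;X_{(\tau_j,u]},a'')$. Minimize over $a''$ and use $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. We obtain $Q_j(v,u)=e^{\pm3\varepsilon}Q_{j+1}(v,u)$, which proves \eqref{eq:chain}.

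In particular, $w(x)^2=Q_0(x,\tau)$ is within a factor $2$ of $\|x\|^2_{V_\tau^{-1}}$. By \eqref{eq:lev} we have $V_u\preceq(1+1/n)V_{u-1}$, so $V_\tau\preceq V_i\preceq e^2V_\tau$. Since $2e^2<15$, part (a) follows.

\emph{Step 3: the inner iteration.} Line 5 of Algorithm~\ref{alg:renew} ends with $g=MZ^\top(\bar y-X\theta)$, where $M$ is the symmetric matrix given by
\[
B^{1/2}MB^{1/2}=I-\big(I-B^{1/2}\widetilde B^{-1}B^{1/2}\big)^\nu .
\]
By (G2), $\|B^{1/2}(M-B^{-1})B^{1/2}\|\le2^{-\nu}$.

For $v\in\cP'$, (G1) gives $\|W_j^\top v\|^2\le(1+\varepsilon)\|F_{j+1}^\top v\|^2$, and $\widetilde B_j\succeq I$ gives $\|F_j^\top v\|\le\|W_j^\top v\|$. Hence $\|W_j^\top v\|^2\le2L^2/\lambda$. Summing over the rows gives $\|Z_j\|^2\le2\kappa$.

Now take any $v\in\mathbb R^d$ and put $a=Z_jM_jW_j^\top v$. In \eqref{eq:var} we then have $a-a^*=Z_j\xi$, where $\xi=(M_j-B_j^{-1})W_j^\top v$. The last term of \eqref{eq:var} is
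\[
\xi^\top Z_j^\top Z_jB_j\,\xi\le2\kappa\,\xi^\top B_j\xi\le2\kappa4^{-\nu}\,v^\top W_jB_j^{-1}W_j^\top v .
\]
Since $2\kappa4^{-\nu}\le\varepsilon$, equations \eqref{eq:var} and \eqref{eq:factor} give
\begin{equation}\label{eq:onestep}
\Phi_{W_j}\big(v;X_j,Z_jM_jW_j^\top v\big)\le(1+\varepsilon)^2\|F_j^\top v\|^2\qquad(v\in\mathbb R^d).
\end{equation}

\emph{Step 4: predictions.} Define $v_0=x$ and, for $0\le j<h$,
\[
a^{(j)}=Z_jM_jW_j^\top v_j,\qquad v_{j+1}=v_j-X_j^\top a^{(j)} .
\]
Let $\bar y^{(j)}$ be the labels of $X_j$. The update $\theta_j=\theta_{j+1}+W_jM_jZ_j^\top(\bar y^{(j)}-X_j\theta_{j+1})$ gives $\langle v_j,\theta_j\rangle=\langle v_{j+1},\theta_{j+1}\rangle+\langle a^{(j)},\bar y^{(j)}\rangle$. Therefore
\begin{equation}\label{eq:unroll}
\mu(x)=\langle v_h,\theta_h\rangle+\sum_{j<h}\langle a^{(j)},\bar y^{(j)}\rangle .
\end{equation}
Put $\rho_j=\sum_{k<j}\|a^{(k)}\|^2+\|F_j^\top v_j\|^2$, so that $\rho_0=w(x)^2$. The blocks $X_j,\dots,X_0$ partition $X_{(\tau_{j+1},\tau]}$. Apply \eqref{eq:sketch} with $v=x$, $u=\tau$ and coefficients $(a^{(j)},\dots,a^{(0)})$, and then apply \eqref{eq:onestep} with $v=v_j$:
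\[
(1-\varepsilon)\rho_{j+1}\le\sum_{k\le j}\|a^{(k)}\|^2+\|W_j^\top v_{j+1}\|^2\le(1+\varepsilon)^2\rho_j .
\]
It follows that
\begin{equation}\label{eq:risk}
\sum_{j<h}\|a^{(j)}\|^2+\|F_h^\top v_h\|^2\le e^{4\varepsilon h}w(x)^2\le2w(x)^2 .
\end{equation}
At the root, $\theta_h=0$ and $F_h=\lambda^{-1/2}I$. So \eqref{eq:unroll} and \eqref{eq:risk} give (b), with zero coefficients on the rows after $\tau$. Identity \eqref{eq:unroll} does not use the good event, and no label enters any $F_j$, $W_j$, $Z_j$ or $M_j$. This proves the last assertion of the lemma.

\emph{Step 5: closing the induction.} By (a) and \eqref{eq:scale}, the next stored row satisfies
\[
\tfrac1{15}\min\{w_{i+1}^2,\tfrac1{2n}\}\le\ell_{i+1}\le2\min\{w_{i+1}^2,\tfrac1{2n}\}\le\tfrac1n .
\]
This extends \eqref{eq:lev} to $i+1$. Part (c) follows because $\ell_u\le2\ln(1+\ell_u)$ for $\ell_u\le1$, and $\sum_{u\le i}\ln(1+\ell_u)=\ln\det(V_i/\lambda)$.
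\end{proof}

\subsection{Computation Analysis}
\begin{proof}[Proof of Lemma~\ref{lem:time}]
A query multiplies $x$ by $\theta$ and by a factor that is either the implicit root or has $m_0=\tO(1)$ columns. This takes time $\tO(\nnz(x))$.

Consider a job of level $j$, and put $m=m_j=\tO(2^j)$. Forming $\Pi X$ takes time $\tO(\nnz(X)+dm)$. If the parent is the root, $FG$ is just a rescaling of $G$. Each remaining dense product has one dimension $\tO(d+m)$ and two dimensions $\tO(m)$. Cutting it into $m\times m$ blocks computes it in time $\tO((d+m)m^{\omega-1})$. The Cholesky factor and its inverse take time $O(m^\omega)$ by the usual recursion on Schur complements. Each of the $\nu=\tO(1)$ iterations multiplies vectors by $X$, $W$, $C^{-1}$ and their transposes, in time $O(\nnz(X)+dm+m^2)$. So the job costs
\[
\tO\big(\nnz(X)+(d+2^j)2^{j(\omega-1)}\big).
\]

Jobs start only at levels with $2^j\le b$, and each level runs one job at a time. A job has at most $3p_j$ rows and is spread over $p_j=2^jn$ insertions. Its share of one insertion is thus $\tO(\sigma+(d+2^j)2^{j(\omega-2)}/n)$. Summing over the levels gives the first bound.

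Level $j$ starts at most $b/2^j$ jobs, and each row is used by at most three of them. Summing their costs gives the second bound.
\end{proof}

\subsection{Adaptive Arm Sets}\label{sec:adaptive}
We now let the environment choose $\cA_t$ from all past actions and rewards. It does not see the learner's internal randomness. The noise need only be centered and $R$-sub-Gaussian conditionally on the past and on $x_t$.

The algorithm NIS-UCB uses one structure, with $n=1$ and failure probability $\delta/3$. It has no levels above $j^*=\lceil\log_2d\rceil$, and its snapshots of level $j^*$ are exact:
\[
\theta=V_\tau^{-1}\sum_{u\le\tau}\bar x_u\bar y_u,\qquad FF^\top=V_\tau^{-1},\qquad F\in\mathbb R^{d\times d}.
\]
In every round it plays an arm that maximizes $\mu(x)+\beta'w(x)$, where $\beta'=6R\sqrt{d\ln(6\kappa T/\delta)}$, and inserts the observation.

\begin{theorem}\label{thm:adaptive}
In this setting, under Assumption~\ref{as:bounded}, every round of NIS-UCB takes time $\tO(K\sigma+d^{\omega-1})$. With probability at least $1-\delta$,
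\[
\mathrm{Regret}(T)=O\big(Rd\sqrt T\,\ln(\kappa T/\delta)+d\ln\kappa\big).
\]
\end{theorem}

\begin{proof}
\emph{Time.} An exact snapshot adds $2^{j^*}<2d$ rows to the previous covariance matrix and factors the result. This takes time $O(d^\omega)$, spread over at least $d$ rounds. The lower levels are handled as in Lemma~\ref{lem:time}, with $2^j<d$.

\emph{The good event.} Condition on all randomness of the environment, including the seeds that generate its noise. Arm sets and rewards are then deterministic functions of the sequence of chosen arm indices.

A job of level $j$ that starts at time $\tau_j$ is an ancestor only of snapshots queried by round $\tau_j+8\cdot2^j$. Section~\ref{sec:accuracy} uses (G1) only for the set $\cP'$, and hence only for arms shown by that round. When the job starts, the index sequence has at most $K^{8\cdot2^j}$ continuations up to that round. Each continuation determines a pool of at most $KT$ arms. We require (G1) for each of these pools separately. This is a union bound over $K^{8\cdot2^j}(KT)^{7D_j}$ subspaces, which $m_j$ accommodates when $C_0$ is large. So all jobs are good with probability at least $1-\delta/3$.

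Steps 2--5 of Section~\ref{sec:accuracy} now apply, with each chain ending at the root or at an exact snapshot. The base case of \eqref{eq:chain} holds because $F_hF_h^\top=V_{\tau_h}^{-1}$. We obtain parts (a) and (c) of Lemma~\ref{lem:ds}, together with \eqref{eq:unroll} and \eqref{eq:risk}. Moreover, $\tau-\tau_h<3\cdot2^{j^*}<6d$.

\emph{Confidence.} Subtract $\langle x,\theta^*\rangle$ from \eqref{eq:unroll} and use $x=v_h+\sum_jX_j^\top a^{(j)}$. The Cauchy--Schwarz inequality and \eqref{eq:risk} give
\[
|\mu(x)-\langle x,\theta^*\rangle|^2\le2w(x)^2\Big(\|\theta_h-\theta^*\|^2_{V_{\tau_h}}+\sum_{\tau_h<u\le\tau}\bar\eta_u^2\Big).
\]
Each scaling is at most one and is fixed before the reward is seen, so $\bar\eta_u$ is conditionally $R$-sub-Gaussian. By Theorem 2 of \citet{OFUL}, with probability at least $1-\delta/3$, the exact ridge estimates at all times satisfy
\[
\|\theta_h-\theta^*\|_{V_{\tau_h}}\le R\sqrt{\ln\det(V_{\tau_h}/\lambda)+2\ln(3/\delta)}+S\sqrt\lambda .
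\]
With probability at least $1-\delta/3$, we also have $\bar\eta_u^2\le2R^2\ln(6T/\delta)$ for every $u$. Since $\ln\det(V_u/\lambda)\le d\ln\kappa$, the bracket above is at most $18R^2d\ln(6\kappa T/\delta)$. Thus every prediction has error at most $\beta'w(x)$.

\emph{Regret.} By optimism, round $t$ costs at most $\min\{2,2\beta'w_t\}$. Part (c) gives $\sum_t\min\{w_t^2,\frac12\}\le30d\ln\kappa$. At most $60d\ln\kappa$ rounds have $w_t^2>\frac12$. By the Cauchy--Schwarz inequality, the other rounds cost at most $2\beta'\sqrt{30dT\ln\kappa}$ in total.
\end{proof}

\subsection{A Barrier to Faster Algorithms}
The term $\nnz$ in Theorem~\ref{thm:main} is the input size. The need for the term $d^\omega$ is less clear, since a bandit algorithm outputs only arm indices and might never solve a linear system. We show that it must still solve an offline problem for which we know no faster method.

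In the \emph{gap rank problem} with parameters $(T,k,\gamma)$, the input is a matrix $A\in\mathbb R^{T\times T}$ with $\|A\|\le1$. Either $A$ has rank at most $k<T$, or all its singular values are at least $\gamma\in(0,1]$. The task is to decide which. For $k=T/\mathrm{polylog}(T)$ and general $\gamma=1/\mathrm{poly}(T)$, the fastest algorithms we know of have exponent $\omega$.

\begin{theorem}\label{thm:lower}
Let $T$ be large and let $C_1k\ln(2k)\le d\le T$, for a suitable absolute constant $C_1$. Consider noiseless instances in dimension $d$ with two arms per round that satisfy Assumptions~\ref{as:bounded} and~\ref{as:oblivious} with $L=3\sqrt T$ and $S=30T/\gamma$. Suppose that, on every such instance, some algorithm has expected regret at most $T/20$ and finishes within time $\mathcal T$ with probability at least $0.9$. Then gap rank can be decided with probability at least $2/3$ in time $O(\mathcal T)+\tO(T^2)$.
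\end{theorem}

In particular, suppose that the regret bound of Theorem~\ref{thm:main} could be attained in time $\tO(KTd+d^{\alpha})$ for some $2\le\alpha<\omega$. Taking $d=T/\mathrm{polylog}(T)$ would then solve gap rank, with a polylogarithmic gap and $\gamma=1/\mathrm{poly}(T)$, in time $\tO(T^\alpha)$.

\begin{proof}
Draw a sparse $\frac12$-embedding $\Pi\in\mathbb R^{(d-1)\times T}$ for dimension $k$ with failure probability $0.01$, padding with zero rows if necessary. Draw $g\sim\mathcal N(0,I_T)$ and uniform signs $\xi\in\{\pm1\}^T$. Put $\zeta=\gamma/(10\sqrt T)$. In time $\tO(T^2)$, compute
\[
X=A\Pi^\top,\qquad u=Ag+\zeta\xi .
\]
Let $z_t\in\mathbb R^d$ be row $t$ of $[X\ \ u]$. In round $t$, offer the arms $z_t$ and $-z_t$, with rewards $\xi_t$ and $-\xi_t$. Answer ``low rank'' exactly when the algorithm finishes within time $\mathcal T$ and earns $+1$ in at least $3T/4$ rounds.

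Suppose that $A$ has rank at most $k$, with compact singular value decomposition $U\Sigma Q^\top$. With probability at least $0.98$, we have $\|g\|\le2\sqrt T$ and the squared singular values of $\Pi Q$ lie in $[\frac12,\frac32]$. Then some $\phi$ with $\|\phi\|\le\sqrt2\|g\|$ solves $(\Pi Q)^\top\phi=Q^\top g$, and so $X\phi=Ag$. The vector $\theta^*=(-\phi,1)/\zeta$ satisfies $\langle z_t,\theta^*\rangle=\xi_t$ for all $t$. Also $\|\theta^*\|\le30T/\gamma$ and $\|z_t\|\le3\sqrt T$, so the instance is valid. Each reward of $-1$ adds $2$ to the regret. By Markov's inequality, more than $T/4$ such rewards occur with probability at most $0.1$. We answer correctly with probability at least $0.78$.

Suppose instead that $AA^\top\succeq\gamma^2I$. Given $\xi$ and $\Pi$, the law of $u$ is $\mathcal N(\zeta\xi,AA^\top)$. Its Kullback--Leibler divergence from $\mathcal N(0,AA^\top)$ is at most $\zeta^2T/(2\gamma^2)=1/200$. By Pinsker's inequality, replacing $u$ by $Ag$ changes the probability of our answer by at most $1/20$. After this replacement the arms are independent of $\xi$, so the rewards are independent fair signs. By Hoeffding's inequality, we answer ``low rank'' with probability at most $1/20+e^{-T/8}<1/3$.
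\end{proof}

\section{Conclusion}
Minimax regret in linear bandits needs neither quadratic updates nor a spectral assumption. Nested sketches of the inverse covariance matrix give updates in time $\tO(d^{\omega-1})$ and a total time of $\tO(\nnz+d^\omega)$, which matches offline least squares.

The results have limits. They count exact arithmetic operations and rely on fast matrix multiplication, and we have not studied rounding errors or practical speed. NIS-Elim keeps past rows, so it saves time and not memory. The lower bound is conditional on the hardness of gap rank, and its instances have $SL$ polynomial in $d$. For adaptive arm sets we prove only the bound per round, with the regret of OFUL. Whether total time $\tO(\nnz+d^\omega)$ is possible there remains open.

\section{Use of AI Tools}
An AI system developed the proofs and wrote this paper.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{OFUL} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
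\bibitem[Alman et~al.(2025)]{Alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.
\bibitem[Auer(2002)]{Auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[van den Brand et~al.(2019)]{BNS} J.~van den Brand, D.~Nanongkai, and T.~Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. \emph{FOCS}, 2019.
\bibitem[Chen et~al.(2020)]{CBSCFD} C.~Chen, L.~Luo, W.~Zhang, Y.~Yu, and Y.~Lian. Efficient and robust high-dimensional linear contextual bandits. \emph{IJCAI}, 2020.
\bibitem[Chu et~al.(2011)]{Chu} W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Clarkson and Woodruff(2013)]{CW} K.~Clarkson and D.~Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
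\bibitem[Cohen(2016)]{Cohen} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}, 2016.
\bibitem[Cohen et~al.(2016a)]{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem[Cohen et~al.(2016b)]{CNW} M.~B. Cohen, J.~Nelson, and D.~Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem[Derezi\'nski et~al.(2020)]{DKM} M.~Derezi\'nski, R.~Khanna, and M.~Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}, 2020.
\bibitem[Evensen(1994)]{Evensen} G.~Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J.~Geophys.\ Res.}, 99, 1994.
\bibitem[Foster and Rakhlin(2020)]{SquareCB} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
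\bibitem[Goranci et~al.(2026)]{Book} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
\bibitem[Jiang et~al.(2023)]{JPW} S.~Jiang, B.~Peng, and O.~Weinstein. The complexity of dynamic least-squares regression. \emph{FOCS}, 2023.
\bibitem[Jin(2026)]{Jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Korda et~al.(2015)]{Korda} N.~Korda, Prashanth L.A., and R.~Munos. Fast gradient descent for drifting least squares regression, with application to bandits. \emph{AAAI}, 2015.
\bibitem[Kuzborskij et~al.(2019)]{SOFUL} I.~Kuzborskij, L.~Cella, and N.~Cesa-Bianchi. Efficient linear bandits through matrix sketching. \emph{AISTATS}, 2019.
\bibitem[Li et~al.(2019)]{LWZ} Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
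\bibitem[Nelson and Nguyen(2013)]{NN} J.~Nelson and H.~Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. \emph{FOCS}, 2013.
\bibitem[Oliveira(2016)]{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab.\ Theory Related Fields}, 166, 2016.
\bibitem[OpenAI(2026)]{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem[Overmars and van Leeuwen(1981)]{OvL} M.~Overmars and J.~van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. \emph{Inform.\ Process.\ Lett.}, 12, 1981.
\bibitem[Rokhlin and Tygert(2008)]{RT} V.~Rokhlin and M.~Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{PNAS}, 105, 2008.
\bibitem[Wen et~al.(2026)]{DBS} D.~Wen, H.~Yin, X.~Zhang, P.~Zhao, L.~Zhang, and Z.~Wei. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. \emph{ICLR}, 2026.
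\bibitem[Woodruff(2014)]{Woodruff} D.~Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found.\ Trends Theor.\ Comput.\ Sci.}, 10, 2014.
\bibitem[Yang et~al.(2026)]{CBL} H.~Yang, H.~Xie, and D.~Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424, 2026.
\bibitem[Yu and Oh(2026)]{YuOh} S.~Yu and M.~Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. \emph{ICML}, 2026.
\bibitem[Zhao et~al.(2023)]{SAVE} H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.
\end{thebibliography}

\end{document}
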